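# One Random Learning Rate Schedule Is as Good as Perfect Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rate schedule can be fixed in advance, drawn at random in advance, adapted to the observed gradients, or tuned with complete knowledge of the objective. We prove that, for smooth convex and strongly convex minimization, the second and fourth options have exactly the same worst-case error. This holds at every horizon and for every set of allowed schedules. Every dimension-free guarantee of an adaptive step size rule is therefore attained, in expectation, by a schedule that never looks at the objective. For each condition number, one random schedule and one hard function form a saddle point, extending the optimality of the Chebyshev schedule beyond quadratics. A second duality theorem characterizes deterministic adaptive rules. The results extend to momentum methods and stochastic gradients.

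## 1 Introduction

On convex quadratics, the worst-case theory of learning rates is complete. The Chebyshev step sizes accelerate gradient descent, and knowing the objective does not improve their guarantee. Agarwal, Goel and Zhang [AGZ21] proved that a fractal ordering of these steps is stable. They asked for accelerated *adaptive* schedulers, and asked whether any schedule, adaptive or not, attains the accelerated rate beyond quadratics.

Their second question has since split into several. On smooth convex functions, the optimal error of a deterministic schedule fixed in advance is $\Theta(T^{-1.271\ldots})$ [AP25, JH26]. Adaptive steps improve the exponent [Div26], and so do random steps [Div26, GSW26, Can26]. One could go on to allow line searches, Hessians, or an exhaustive hyperparameter search, and each resource might be expected to buy a further improvement.

We show that this hierarchy stops at randomness. Once the schedule may be random, no information about the objective improves the worst-case guarantee, even by a constant factor.

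### 1.1 Our contributions

**Tuning equals randomization.** Suppose that every function in the class has *some* schedule with error at most $v$. Then a *single* distribution over schedules has expected error at most $v$ on all of them (Theorem 3). One can approach this guarantee by running the tuner on a random decoy function and replaying its step sizes (Corollary 5).

**Feedback equals randomization with exposed coins.** The best deterministic adaptive rule is exactly as good as the best random schedule facing an adversary who sees each step as it is taken (Theorem 4).

**A Chebyshev theorem beyond quadratics.** For each condition number there is a rate $\rho$ that one random schedule achieves on every strongly convex function. There is also one function on which no step size sequence beats $\rho$ (Theorem 6). Anytime guarantees transfer with a logarithmic loss (Theorem 7).

These theorems identify the optimal rates of different models with one another. They do not evaluate the common rate, and the optimal distribution is not explicit.

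### 1.2 Related work

**Step size acceleration.** Chebyshev steps go back to Young [You53]. The silver schedule is due to Altschuler and Parrilo [AP25], and lower bounds for fixed schedules are developed in [MC26, YL26, JH26]. Random steps fully accelerate separable functions in an asymptotic sense [AP24]. For general convex functions, the best exponents we know are $51/40$ for deterministic adaptive steps [Div26] and $27/20$ for random steps [Can26].

Grimmer, Shu and Wang [GSW26] ask how these two models differ. They observe that the analysis of a random schedule may compare iterates from different realizations, whereas the analysis of an adaptive rule may not. Theorems 3 and 4 make this distinction exact, and show that randomness is never the weaker resource.

**Removing adaptivity.** The closest precedent is due to Drori and Taylor [DT20], building on [dKGT17]. They replace exact subspace searches by fixed coefficients with the same guarantee, using the orthogonality conditions of those searches. Our theorem covers arbitrary selection rules, for which a deterministic replacement is impossible by [Div26, JH26]. Results on adaptivity for linear problems are surveyed in [Nov96].

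**Tools.** We use the minimax theorem as in Yao's principle [Yao77], Hilbert space ultraproducts [Hei80], and resisting oracles [NY83]. The direct sums below are implicit in the convexity of performance estimation problems [THG17]. Yao's principle alone gives a hard *distribution* over functions, which says nothing about a tuner who sees the sample. The additional step here is to realize that distribution as one function.

## 2 Preliminaries

### 2.1 Gradient descent

Fix $0\le m<M$. An *instance* $I$ consists of a real Hilbert space, a differentiable function $f$ on it, and a minimizer $x^*$. We require $f(0)=0$, $\|x^*\|\le1$, and

$$\tfrac m2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac M2\|y-x\|^2\quad\text{for all }x,y.\tag{1}$$

In particular, $\nabla f$ is $M$-Lipschitz. A schedule $\eta\in\mathbb R^T$ generates the iterates

$$x_1=0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t).$$

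Other starting points and radii reduce to this case by translation and scaling. We always have

$$\|x_{t+1}-x^*\|\le\prod_{s\le t}(1+M|\eta_s|).\tag{2}$$

Let $e_t(\eta,I)$ be one fixed choice among

$$f(x_{t+1})-f(x^*),\qquad\|x_{t+1}-x^*\|^2,\qquad\|\nabla f(x_{t+1})\|^2.$$

The *loss* is $\ell=\sum_{t\le T}c_te_t$, with fixed $c_t\ge0$ and $c_T>0$. The main case is $\ell=e_T$.

### 2.2 Four ways to choose a schedule

Let $\Theta\subseteq\mathbb R^T$ be any nonempty set of allowed schedules. Define

$$v_{\rm fixed}=\inf_{\eta\in\Theta}\sup_I\ell(\eta,I),\qquad v_{\rm rand}=\inf_P\sup_I\mathbb E_{\eta\sim P}\,\ell(\eta,I),\qquad v_{\rm tuned}=\sup_I\inf_{\eta\in\Theta}\ell(\eta,I),$$

where $P$ ranges over probability distributions on $\Theta$.

A *deterministic adaptive rule* chooses $\eta_t$ as an arbitrary function of the oracle replies $(f(x_s),\nabla f(x_s))_{s\le t}$. It must keep $(\eta_1,\dots,\eta_t)$ a prefix of a member of $\Theta$. Fix any $d\ge T+2$, and let $v_{\rm adapt}$ be the infimum, over such rules, of the worst loss on instances in $\mathbb R^d$.

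Clearly $v_{\rm tuned}$ is at most each of the other three values. It bounds from below the guarantee of every procedure for choosing a schedule, whatever oracles, randomness and computation it uses.

### 2.3 The special case of quadratics

Let $m>0$, and measure squared distance. On a quadratic with Hessian $A$, gradient descent multiplies the residual by $p(A)$, where $p(\lambda)=\prod_t(1-\eta_t\lambda)$. The Chebyshev schedule has loss at most $\mathcal T_T(\theta)^{-2}$, where $\mathcal T_T$ is the Chebyshev polynomial and $\theta=\frac{M+m}{M-m}$.

A classical argument shows that tuning cannot improve this. Let $\lambda_0,\dots,\lambda_T\in[m,M]$ be the extremal points of the shifted Chebyshev polynomial, and let $L_i$ be their Lagrange basis. The signs of $L_i(0)$ alternate, so $\sum_i|L_i(0)|=\mathcal T_T(\theta)$. Put $w_i=|L_i(0)|/\mathcal T_T(\theta)$, $A=\operatorname{diag}(\lambda_i)$ and $x^*=(\sqrt{w_i})_i$. Since $\sum_iL_i(0)p(\lambda_i)=p(0)=1$, every schedule has loss

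$$\sum_iw_i\,p(\lambda_i)^2\ge\Big(\sum_iw_i|p(\lambda_i)|\Big)^2\ge\mathcal T_T(\theta)^{-2}.\tag{3}$$

This hard instance is a distribution over one-dimensional problems, placed in orthogonal coordinates. That feature survives beyond quadratics.

## 3 The minimax schedule

### 3.1 Construction

**Definition 1 (Weighted direct sum).** Let $I_i$ be finitely or countably many instances, with weights $w_i>0$ summing to one. On the orthogonal sum of their spaces, define $\bigoplus_iw_iI_i$ by

$$f(x)=\sum_iw_i\,f_i\big(x^{(i)}/\sqrt{w_i}\big),\qquad x^*=\big(\sqrt{w_i}\,x_i^*\big)_i.$$

### 3.2 Basic properties

**Proposition 2 (Mixtures, restrictions and limits).**

1. $\bigoplus_iw_iI_i$ is an instance, and $\ell(\eta,\bigoplus_iw_iI_i)=\sum_iw_i\ell(\eta,I_i)$ for every $\eta$.
2. For any finite set $S$ of schedules, an instance can be restricted to a finite-dimensional subspace without changing the trajectories or losses of $S$. It can be restricted to a separable subspace without changing those of any schedule.
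3. For any family of instances $(I_a)$ and any ultrafilter $\mathcal U$ on its index set, there is an instance $I$ with $\ell(\eta,I)=\lim_{\mathcal U}\ell(\eta,I_a)$ for every $\eta$.

The proof is in Appendix A.

### 3.3 Two duality theorems

**Theorem 3 (Tuning equals randomization).** For every horizon $T$ and every nonempty $\Theta\subseteq\mathbb R^T$,

$$v_{\rm tuned}=v_{\rm rand}=:v.$$

Moreover:

1. Finitely supported distributions approach $v$. There is an instance $I^*$ on a separable Hilbert space with $\ell(\eta,I^*)\ge v$ for all $\eta\in\Theta$.
2. The value $v_{\rm tuned}$ is unchanged if only finite-dimensional instances are allowed.
3. If $\Theta$ is closed, some distribution $P^*$ attains $v$, and $P^*$-almost every schedule is an optimal tuning for $I^*$.

In particular, $v_{\rm rand}\le v_{\rm adapt}$. To describe the gap, we let the objective respond to the steps.

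An *online instance* is a family $(I_\eta)_{\eta\in\Theta}$ of instances on a common space, with the following property for each $t\le T$. If $\eta$ and $\eta'$ share their first $t-1$ entries, then running $\eta$ on $I_\eta$ and $\eta'$ on $I_{\eta'}$ produces the same first $t$ oracle replies.

**Theorem 4 (Feedback equals exposed coins).** With $P$ ranging over finitely supported distributions,

$$v_{\rm adapt}=\inf_P\ \sup_{(I_\eta)\text{ online}}\ \mathbb E_{\eta\sim P}\,\ell(\eta,I_\eta).$$

If $I_\eta$ may depend on $\eta$ arbitrarily, the right side becomes $v_{\rm fixed}$. The three models therefore follow one pattern.

| A deterministic scheduler who sees | matches a random schedule whose adversary sees | Value |
|---|---|---|
| the whole function | none of the sampled steps | $v_{\rm tuned}$ |
| the replies so far | the steps so far | $v_{\rm adapt}$ |
| nothing | all the sampled steps | $v_{\rm fixed}$ |

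Both theorems are proved in Appendix B.

### 3.4 Implications for gradient descent

**Corollary 5 (Tuning on a decoy).** Let $\mathcal A$ be any map from finite-dimensional instances to schedules with $\ell(\mathcal A(I),I)\le u$ for all $I$. For every $\varepsilon>0$, there is a finitely supported random instance $J$ such that

$$\mathbb E_J\,\ell(\mathcal A(J),I)\le u+\varepsilon\qquad\text{for every instance }I.$$

*Proof.* Let $\Theta$ be the range of $\mathcal A$. By Theorem 3(2), $v\le u$. Take a finitely supported distribution from Theorem 3(1), and choose a preimage of each schedule in its support. ∎

This applies to line searches, Polyak steps, Barzilai–Borwein steps and exhaustive search alike.

**Weak guarantees become strong ones.** Suppose a randomized rule has loss at most $u$ with *positive probability* on each instance, however small that probability is. Then $v_{\rm tuned}\le u$ for $\Theta=\mathbb R^T$, so one random schedule has *expected* loss at most $u$. Similarly, a guarantee for the best iterate gives one for the last iterate, because a tuner can finish with zero steps.

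**The optimal linear rate.** Let $m>0$, and allow step sizes in any nonempty set $D\subseteq\mathbb R$. Let $R_T$ be the value in Theorem 3 for $\Theta=D^T$ and the final squared distance.

**Theorem 6 (Saddle point for the linear rate).** The limit $\rho=\lim_TR_T^{1/(2T)}$ exists and is positive. Furthermore:

1. There is one instance on a separable Hilbert space on which every sequence of step sizes in $D$ satisfies
$$\|x_{T+1}-x^*\|^2\ge\frac{\rho^{2T}}{T(T+1)}\qquad\text{for all }T\ge1.$$
2. There is one random infinite schedule with steps in $D$ such that
$$\sup_I\mathbb E\|x_{T+1}-x^*\|^2\le\rho^{2T}e^{o(T)}.$$
On every instance, it satisfies $\limsup_T\|x_{T+1}-x^*\|^{1/T}\le\rho$ almost surely.

The adaptive and non-adaptive versions of the question in [AGZ21] thus concern the same number $\rho$, once randomness is allowed. For $D=\mathbb R$ and $\kappa=M/m$, the rate in [Can26] and strong convexity give $R_T=O(\kappa T^{-27/20})$. Hence $\rho\le\exp(-\Omega(\kappa^{-20/27}))$.

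By intersecting countably many events of probability one, we also get a single *deterministic* schedule with asymptotic rate at most $\rho$ on any prescribed countable family of instances. This is consistent with [JH26], whose lower bound concerns guarantees that are uniform over the class.

**Anytime guarantees.** Different stopping times can have different hard functions. Even so, the exponent of an anytime guarantee transfers.

**Theorem 7 (Anytime transfer).** Let $p>0$. Suppose every finite-dimensional instance has an infinite schedule with $e_t\le Ct^{-p}$ for all $t\ge1$. Then one random infinite schedule satisfies

$$\mathbb E\,e_t\le K\,3^pC\,t^{-p}\log^2(2t)$$

for all instances and all $t\ge2$, where $K$ is an absolute constant.

Theorems 6 and 7 are proved in Appendix C.

### 3.5 Brief overview of proof ideas

A scalar learning rate acts on all orthogonal components of a problem at once. A tuner facing a direct sum knows every component, but must choose one schedule for all of them. Its task is exactly that of a scheduler who knows only the distribution of a random objective.

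The attainable loss vectors therefore form a convex set, and the minimax theorem applies to any finite list of schedules. An ultraproduct passes to all schedules simultaneously. To return to finite dimensions, we add a small quadratic component that penalizes very large steps.

Online instances are closed under the same operations. They are also the strategies of a resisting oracle, which gives Theorem 4.

## 4 Extensions and variants

### 4.1 Momentum and limited memory

Consider any method of the form

$$x_{t+1}=-\sum_{s\le t}h_{t,s}\nabla f(x_s),$$

with the triangular array $h$ restricted to an arbitrary nonempty set $\Theta$. Row $t$ plays the role of $\eta_t$. For a fixed array, the iterates are bounded uniformly over instances, and they respect direct sums. The proofs of Proposition 2, of the equality and part 1 in Theorem 3, and of Theorem 4 apply unchanged.

This covers the heavy-ball method, nonlinear conjugate gradients, and L-BFGS with a scalar initial matrix. In each case, let $\Theta$ consist of the arrays obtained by treating the scalar coefficients of the recurrence as free parameters. Any guarantee on the loss that holds in separable Hilbert spaces is then approached, in expectation, by the same recurrence with its coefficients sampled in advance.

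### 4.2 Stochastic and perturbed gradients

A *stochastic instance* is a finite-dimensional instance with $f=\mathbb E_\omega F(\cdot,\omega)$. We require each $F(\cdot,\omega)$ to be convex and $M$-smooth, with $\mathbb E\|\nabla F(x^*,\omega)\|^2\le\sigma^2$. The instance also includes fixed perturbations $\|\xi_t\|\le\delta$, as in the stability model of [AGZ21]. With independent samples $\omega_t$, the iteration is

$$x_{t+1}=x_t-\eta_t\nabla F(x_t,\omega_t)+\xi_t.$$

Here the tuner may know all future samples as well.

**Theorem 8 (Knowing the seed does not help).** For fixed $\sigma,\delta$ and compact $\Theta$,

$$\sup_I\ \mathbb E_\omega\min_{\eta\in\Theta}\ell(\eta,I,\omega)=\inf_P\ \sup_I\ \mathbb E_{\eta\sim P}\,\mathbb E_\omega\,\ell(\eta,I,\omega).$$

The proof is in Appendix D.

## 5 Limits of the equivalence

### 5.1 Bounded dimension: a counterexample

In one dimension, a single tuned step reaches the minimizer. On the other hand, averaging (3) over $P$ shows that, for $m>0$, every random schedule has expected squared distance at least $\mathcal T_T(\theta)^{-2}$ on some one-dimensional quadratic. So Theorem 3 needs unrestricted dimension.

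It also concerns only the worst case over a given class. An adaptive rule can still exploit an easy instance, or learn unknown values of $m$ and $M$.

### 5.2 I.i.d. steps: a no-go

Let $m>0$, and suppose the steps are i.i.d. with finite second moment. On a one-dimensional quadratic of curvature $\lambda$,

$$\mathbb E\,p(\lambda)^2=\big(\mathbb E(1-\eta_1\lambda)^2\big)^T\ge(1-\lambda\,\mathbb E\eta_1)^{2T}.$$

For one of $\lambda=m,M$, this is at least $\big(\frac{\kappa-1}{\kappa+1}\big)^{2T}$. Thus i.i.d. steps cannot accelerate in mean square. Like the fractal schedule, an optimal random schedule for large $\kappa$ must have structure across time.

## 6 Conclusion

For dimension-free worst-case guarantees, a schedule sampled in advance matches a tuner with complete knowledge of the objective. An upper bound for random schedules can therefore be proved by choosing steps with full knowledge of $f$. Conversely, a lower bound for random schedules holds for every way of choosing step sizes.

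**Open questions.**

- What is the exponent of the common value in Theorem 3?
- Does $v_{\rm adapt}/v_{\rm rand}$ grow polynomially in $T$?
- How large must the dimension be before tuning stops helping? Our proof gives no polynomial bound.

## A Proof of Proposition 2

Every instance satisfies

$$\|\nabla f(y)\|\le M(1+\|y\|),\qquad|f(y)|\le M(1+\|y\|^2).\tag{4}$$

**Part 1.** By (4), the series defining $f$ converges absolutely, and

$$g(x)=\big(\sqrt{w_i}\,\nabla f_i(x^{(i)}/\sqrt{w_i})\big)_i$$

is square-summable. Summing (1) over the components with weights $w_i$ gives (1) for the pair $(f,g)$. Hence $f$ is differentiable with gradient $g$. We also have $f(0)=0$, $g(x^*)=0$ and $\|x^*\|^2=\sum_iw_i\|x_i^*\|^2\le1$.

Let $x_{t,i}$ be the iterates of $\eta$ on $I_i$. By induction, the iterates on the sum are $x_t=(\sqrt{w_i}\,x_{t,i})_i$. Each of the three errors is therefore the weighted average of the component errors.

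**Part 2.** Let $V$ be the closed span of $x^*$ and all gradients $\nabla f(x_t)$, $t\le T+1$, generated by schedules in $S$. The restriction of $f$ to $V$ satisfies (1), and its gradient is the projection of $\nabla f$ onto $V$. This projection fixes the listed gradients, so the trajectories and losses are unchanged.

If $S$ is finite, $V$ is finite-dimensional. If $S=\mathbb R^T$, then $V$ is separable, because the gradients depend continuously on $\eta$.

**Part 3.** On bounded families $(y_a)$, with $y_a$ in the space of $I_a$, define

$$\langle(y_a),(z_a)\rangle=\lim_{\mathcal U}\langle y_a,z_a\rangle.$$

The quotient by the families of norm zero is a Hilbert space, the ultraproduct [Hei80]. Set

$$f([y_a])=\lim_{\mathcal U}f_a(y_a),\qquad g([y_a])=[\nabla f_a(y_a)],\qquad x^*=[x_a^*].$$

These are well defined: by (4) and smoothness, $f_a$ and $\nabla f_a$ are bounded and Lipschitz on bounded sets, uniformly in $a$. Inequality (1) passes to the limit, so $g=\nabla f$ and we obtain an instance.

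By (2) and induction, the iterates of any $\eta$ on this instance are the classes of its iterates on the $I_a$. The losses converge accordingly. ∎

## B Proofs of the duality theorems

We use the minimax theorem in the following form. If $S$ is finite and $\mathcal K\subset\mathbb R^S$ is nonempty, bounded and convex, then

$$\sup_{k\in\mathcal K}\min_{\eta\in S}k_\eta=\min_P\sup_{k\in\mathcal K}\sum_{\eta\in S}P(\eta)k_\eta.\tag{5}$$

This is von Neumann's theorem for the simplex and the closure of $\mathcal K$.

**Lemma 9.**

1. On each bounded set of schedules, $\ell(\cdot,I)$ is Lipschitz, uniformly in $I$.
2. There is a finite-dimensional instance $Q_T$ such that $e_T(\cdot,Q_T)$, and hence $\ell(\cdot,Q_T)$, has bounded sublevel sets in $\mathbb R^T$.

*Proof.* For $\eta,\eta'\in[-B,B]^T$, (2) bounds all iterates and gradients uniformly, and

$$\|x_{t+1}-x'_{t+1}\|\le(1+MB)\|x_t-x'_t\|+|\eta_t-\eta'_t|\,\|\nabla f(x'_t)\|.$$

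Each error is a uniformly Lipschitz function of the iterate on bounded sets. This proves part 1.

For part 2, take a diagonal quadratic with $T+1$ distinct eigenvalues $\lambda_i\in(m,M]$, and let every coordinate of $x^*$ be nonzero. Then $e_T$ is a combination of the $p(\lambda_i)^2$ with positive coefficients. By interpolation, a bound on $e_T$ bounds the coefficients of $p$. This in turn bounds the roots of the monic polynomial $z^Tp(1/z)=\prod_t(z-\eta_t)$. ∎

### B.1 Proof of Theorem 3

**Equality and part 1.** Let $v$ be the infimum defining $v_{\rm rand}$, restricted to finitely supported distributions. It is finite by (2), and $v_{\rm tuned}\le v_{\rm rand}\le v$.

Fix a finite nonempty $S\subseteq\Theta$ and $\varepsilon>0$. The vectors $(\ell(\eta,I))_{\eta\in S}$ form a bounded set, which is convex by Proposition 2(1). By (5), some instance $I_{S,\varepsilon}$ has

$$\ell(\eta,I_{S,\varepsilon})\ge v-\varepsilon\qquad\text{for all }\eta\in S.$$

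Order the pairs $(S,\varepsilon)$ by enlarging $S$ and decreasing $\varepsilon$. This is a directed set, so some ultrafilter contains all its tails. Let $I^*$ be the limit from Proposition 2(3).

For fixed $\eta\in\Theta$ and $\varepsilon_0>0$, the bound $\ell(\eta,I_{S,\varepsilon})\ge v-\varepsilon_0$ holds on a tail. Hence $\ell(\eta,I^*)\ge v$ for every $\eta\in\Theta$, and $v_{\rm tuned}\ge v$. Proposition 2(2) makes $I^*$ separable.

**Part 2.** Fix $\varepsilon\in(0,1)$. By Lemma 9(2), the set

$$\Theta_0=\{\eta\in\Theta:\ \varepsilon\,\ell(\eta,Q_T)\le v\}$$

is bounded. By Lemma 9(1), there is a finite $S\subseteq\Theta_0$ such that each $\eta\in\Theta_0$ has an $\eta'\in S$ with $|\ell(\eta,I)-\ell(\eta',I)|\le\varepsilon$ for all $I$.

Let $I'$ be a finite-dimensional restriction of $I^*$ preserving the losses of $S$. Then $\ell(\cdot,I')\ge v-\varepsilon$ on $\Theta_0$. The finite-dimensional instance $(1-\varepsilon)I'\oplus\varepsilon Q_T$ has loss at least $(1-\varepsilon)(v-\varepsilon)$ on $\Theta_0$, and more than $v$ on the rest of $\Theta$. Let $\varepsilon\to0$.

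**Part 3.** Take distributions $P_k$ whose guarantees tend to $v$. Their expected losses on $Q_T$ are bounded, so they are tight by Lemma 9(2) and Markov's inequality. A subsequence converges weakly to some $P^*$ on the closed set $\Theta$.

Each $\ell(\cdot,I)$ is continuous and nonnegative, so along this subsequence

$$\mathbb E_{P^*}\ell(\eta,I)\le\liminf_k\mathbb E_{P_k}\ell(\eta,I)\le v.$$

On $I^*$, the loss is at least $v$ everywhere and has mean at most $v$. It therefore equals $v$ almost surely. ∎

### B.2 Proof of Theorem 4

Let $w$ denote the right side of the claimed identity. Apply the direct sum and ultraproduct constructions separately for each $\eta$. In both constructions, each oracle reply is determined by the corresponding replies of the constituents. They therefore preserve the online property.

The first argument in B.1 now applies to the vectors $(\ell(\eta,I_\eta))_{\eta\in S}$. It gives

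$$w=\max_{(I_\eta)\text{ online}}\ \inf_{\eta\in\Theta}\ell(\eta,I_\eta).\tag{6}$$

**Reduction to $\mathbb R^d$.** Restrict each $I_\eta$ to the span of

$$\nabla f(x_1),\dots,\nabla f(x_{T+1}),\ x^*.$$

Apply Gram–Schmidt in this order, skipping dependent vectors, and identify the resulting basis with the first standard basis vectors of $\mathbb R^d$. Extend the function by adding $\frac M2\|\cdot\|^2$ on the unused coordinates.

The losses are unchanged. The coordinates of the $t$-th gradient depend only on inner products among the first $t$ gradients, so the family remains online.

**Proof that $v_{\rm adapt}\ge w$.** Take a maximizer in (6), placed in $\mathbb R^d$, and any adaptive rule. Once $\eta_1,\dots,\eta_{t-1}$ are chosen, all their completions in $\Theta$ give the same first $t$ replies. Feed these replies to the rule to obtain $\eta_t$.

This produces some $\eta\in\Theta$. On the ordinary instance $I_\eta$, the rule receives the same replies and chooses the same schedule. Its loss is at least $w$.

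**Proof that $v_{\rm adapt}\le w$.** Fix $u<v_{\rm adapt}$, and consider a game with $T$ rounds. In round $t$, the oracle announces a reply at $x_t$, keeping all its replies consistent with some instance on $\mathbb R^d$. The scheduler then chooses an allowed $\eta_t$. At the end, the oracle names a consistent instance, and wins if the loss exceeds $u$.

This game has finite length and perfect information. By backward induction, one player has a winning strategy. A winning strategy for the scheduler would be an adaptive rule with guarantee $u$, which is impossible. So the oracle has one.

Playing the oracle's strategy against each $\eta\in\Theta$ defines an online instance with $\ell(\eta,I_\eta)>u$ for all $\eta$. By (6), $w\ge u$. Let $u\uparrow v_{\rm adapt}$. ∎

## C Proofs for infinite schedules

### C.1 Proof of Theorem 6

Concatenate independent random schedules of lengths $T$ and $T'$. Condition on the first, and rescale the instance around its final iterate. This gives $R_{T+T'}\le R_TR_{T'}$.

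By Fekete's lemma, $\rho$ exists and equals $\inf_TR_T^{1/(2T)}$. By (3), it is at least $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}>0$.

**Part 1.** Let $I_T^*$ be the separable hard instance from Theorem 3 at horizon $T$. Take

$$I_\infty=\bigoplus_{T\ge1}\frac1{T(T+1)}\,I_T^*.$$

After any $T$ allowed steps, the $T$-th component alone contributes at least $R_T/(T(T+1))$ to the squared distance. Finally, $R_T\ge\rho^{2T}$.

**Part 2.** Choose finitely supported distributions $P_k$ on $D^k$ with guarantees at most $\rho^{2k}e^{k\varepsilon_k}$, where $0<\varepsilon_k\to0$. By (2), there is a $C_k\ge1$ such that the first $j\le k$ steps of any schedule in the support of $P_k$ multiply squared distance by at most $C_k\rho^{2j}$.

Run $n_1$ independent blocks from $P_1$, then $n_2$ from $P_2$, and so on, with integers $n_k\ge\max(1,k\log C_{k+1})$.

Suppose step $T$ lies in a block of type $k\ge2$. The completed blocks contribute $\rho^2$ per step, times a factor $e^{o(T)}$, because $\varepsilon_k\to0$. The current block contributes $\rho^2$ per step, times $C_k$. Since $T\ge n_{k-1}$, we have $\log C_k\le T/(k-1)=o(T)$.

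This proves the expectation bound. The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### C.2 Proof of Theorem 7

Put $a_t=c/(t\log^2(2t))$, with $c$ chosen so that $\sum_ta_t=1$. For the loss $\sum_{t\le T}a_tt^pe_t$, the hypothesis and Theorem 3(2) bound the tuned value by $C$. Let $P_T$ be an optimal distribution from Theorem 3(3), extended by zeros to $\mathbb R^{\mathbb N}$.

For fixed $t$ and all $T\ge t$, we have $\mathbb E_{P_T}e_t(\eta,Q_t)\le C/(a_tt^p)$. By Lemma 9(2), the laws of the first $t$ steps are tight. A subsequence of the $P_T$ therefore converges weakly, in the product topology, to some $P$. Taking the limit in each finite partial sum gives

$$\sum_{t\ge1}a_tt^p\,\mathbb E_Pe_t(\eta,I)\le C\qquad\text{for every }I.\tag{7}$$

Now sample $\eta\sim P$ and an independent $U$ uniform on $[\frac12,1]$. At time $t$, take the next unused step of $\eta$ if $\lfloor Ut\rfloor>\lfloor U(t-1)\rfloor$. Otherwise take a zero step.

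After $t\ge2$ iterations, exactly $s=\lfloor Ut\rfloor\in[t/3,t]$ steps of $\eta$ have been used. Each value of $s$ has probability at most $2/t$. By (7), the expected error is at most

$$\frac2t\sum_{t/3\le s\le t}\mathbb E_Pe_s\le\frac{2C}t\max_{t/3\le s\le t}\frac1{a_ss^p}\le\frac2c\,3^pC\,t^{-p}\log^2(2t).\qquad∎$$

## D Proof of Theorem 8

Let $v$ be the right side. The left side is at most $v$, because a minimum is at most an average.

For the converse, form weighted direct sums of stochastic instances. Use independent samples in different components, and multiply the perturbations of component $i$ by $\sqrt{w_i}$. This preserves the bounds $\sigma$ and $\delta$. For every realization, the loss is the weighted average of the component losses.

Put $Z=1+\sum_{t\le T}\|\nabla F(x^*,\omega_t)\|$, so that $\mathbb EZ^2\le(1+T\sigma)^2$. We have

$$\|\nabla F(x,\omega_t)\|\le Z+M\|x-x^*\|.$$

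The induction in Lemma 9 then shows that the iterates have norm $O(Z)$ and are $O(Z)$-Lipschitz in $\eta\in\Theta$. Hence the loss is at most $C'Z^2$ and is $C'Z^2$-Lipschitz in $\eta$, with $C'$ independent of the instance.

Given $\varepsilon>0$, we can therefore choose a finite $S\subseteq\Theta$ such that, for every stochastic instance,

$$\mathbb E\min_{\eta\in\Theta}\ell\ge\mathbb E\min_{\eta\in S}\ell-\varepsilon.\tag{8}$$

The vectors of expected losses on $S$ form a bounded convex set. By (5), some $I$ has $\mathbb E_\omega\ell(\eta,I,\omega)\ge v-\varepsilon$ for every $\eta\in S$.

Take the direct sum of $N$ copies of $I$ with equal weights. Its loss at each $\eta\in S$ is an average of $N$ i.i.d. integrable variables, so it converges in $L^1$ to its mean. For large $N$, the expected minimum over $S$ is thus at least $v-2\varepsilon$. By (8), the left side of the theorem is at least $v-3\varepsilon$. Let $\varepsilon\to0$. ∎
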